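# Three layers suffice: the norms induced by linear tensor networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which regularizers on linear predictors can arise from the Euclidean norm of the weights of a linear neural network. Using the tensor formulation of Yun, Krishnan and Mobahi, which allows arbitrary weight sharing within a layer, we answer this question for all norms: a norm is induced exactly by some network if and only if it is semialgebraic, and then three layers suffice. For $L\ge3$, we show that $L$-layer networks induce $\ell_p$ in every dimension if and only if $p\ge 2/L$ is rational or infinite. The characterization of norms extends, at larger depth, to Lipschitz quasi-norms, and it fails for Hölder ones. For separable classification and every rational $p>1$, we also give an explicit network on which gradient flow, started from a data-independent point, converges in direction to the $\ell_p$ max-margin classifier. This result needs no convergence assumptions.

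## 1 Introduction

Training a neural network tends to keep the Euclidean norm of its weights small, either through weight decay or through the implicit bias of gradient methods (Lyu & Li, 2020). The effect on the learned function depends on the architecture, even when the activations are linear. Fully-connected networks favor predictors of small $\ell_2$ norm, while $L$-layer diagonal and full-length convolutional networks favor small $\ell_{2/L}$ quasi-norm in the standard and Fourier bases, respectively (Gunasekar et al., 2018b).

Dai et al. (2021) posed the reverse problem: *which regularizers can be induced by choosing the architecture?* For networks without shared weights they found strong restrictions. The $\ell_p$ quasi-norm arises if and only if $2/p$ is an integer, and the elastic net does not arise. For general multilinear architectures, to our knowledge, no characterization was known, and the question was open even for $\ell_{3/2}$ and $\ell_4$. Kolb et al. (2023) leave a broader existence question, for smooth parametrizations and penalties, to future research.

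Our starting point is the idea of Yun et al. (2021) that an architecture is a linear map from inputs to tensors, and that its bias is governed by the singular vectors of these tensors. They use this idea to analyze given networks, chiefly those whose singular vectors do not depend on the input. We use it to construct networks, by making the top singular vectors move with the input along a prescribed algebraic set.

### 1.1 Summary of our contributions

- We prove that a norm is induced by a linear tensor network **if and only if it is semialgebraic**, and that **depth three** is always enough (Theorem 1). Depth two is not.
- We extend the characterization to Lipschitz quasi-norms, with depth logarithmic in the Lipschitz constant. It does not extend to any Hölder exponent below one (Proposition 1).
- We determine **all pairs $(p,L)$** for which depth $L$ induces $\ell_p$ in every dimension (Theorem 2).
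- For every rational $p>1$, we construct a network on which gradient flow finds the **global $\ell_p$ max-margin classifier** of every separable dataset (Theorem 3).

## 2 Problem settings and related works

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A map is semialgebraic if its graph is, and *Nash* if it is also real analytic. A polynomial is *even* if all its monomials have even total degree.

### 2.1 Problem settings

A *quasi-norm* is a continuous function $N:\mathbb R^d\to[0,\infty)$ that is positive away from $0$ and satisfies $N(tz)=|t|N(z)$. It is *$\kappa$-Lipschitz* if
$$N(z+z')\le N(z)+\kappa N(z')\quad\text{for all }z,z'. \tag{1}$$
Every Lipschitz quasi-norm satisfies (1) for some $\kappa\ge1$, and norms are the case $\kappa=1$.

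For classification, we are given linearly separable data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$. A model with linear coefficients $\beta(\Theta)$ is trained by gradient flow $\dot\Theta=-\nabla\mathcal L(\Theta)$ on $\mathcal L(\Theta)=\sum_i\exp(-y_ix_i^T\beta(\Theta))$. An *$N$ max-margin classifier* is a solution of
$$\text{minimize } N(z)\quad\text{subject to}\quad y_ix_i^Tz\ge1\ \text{ for all } i. \tag{2}$$

### 2.2 Related works

**Induced regularizers.** The closest work is Dai et al. (2021), who also design networks for the $k$-support norm and for some group quasi-norms. Jagadeesan et al. (2022) analyze multi-channel convolutions, and Ongie & Parhi (2026) develop a general theory of representation costs. Kolb et al. (2023) reach further exponents $p$ through non-integer powers of the parameters, which are not multilinear.

**Prescribing the implicit bias.** Margins in general norms can be maximized by changing the algorithm to steepest descent or mirror descent (Gunasekar et al., 2018a; Sun et al., 2022; Pesme et al., 2024). Mirror flows can in turn be simulated by gradient flow under general nonlinear reparametrizations (Li et al., 2022; Chou et al., 2023). Within multilinear models, Yun et al. (2021) observe that one can obtain an $\ell_{2/L}$ bias in a chosen transformed input space.

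**Convex and real algebraic geometry.** The operator norm of matrices is far from universal. For $1<q<\infty$ and $q\ne2$, no plane of matrices is isometric to $\ell_q^2$; see Helton & Vinnikov (2007) for $q=4$, and Ray (2019) and Chattopadhyay et al. (2020). Even projections of spectrahedra miss some convex semialgebraic sets (Scheiderer, 2018). Fernando & Ueno (2024) and Carbone & Fernando (2023) study polynomial and Nash images of balls, without fixing the degree. Third-order tensors are known to encode hard optimization problems (Hillar & Lim, 2013). Those reductions encode a single optimal value, whereas we must match a norm at every input with one linear family of tensors.

## 3 Representation cost in the tensor formulation

A *linear tensor network* of depth $L\ge2$ (Yun et al., 2021) is given by a linear map $x\mapsto\mathsf M(x)\in\mathbb R^{k_1\times\dots\times k_L}$. With parameters $\Theta=(v_1,\dots,v_L)$, its output is the full contraction
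$$\mathsf M(x)\circ(v_1,\dots,v_L)=x^T\beta(v_1,\dots,v_L).$$
Thus a network is the same thing as a multilinear map $\beta$ into $\mathbb R^d$. Define
$$N_\beta(z)=\inf\Big\{\prod\nolimits_l\|v_l\|:\beta(\Theta)=z\Big\},\qquad K_\beta=\{\beta(\Theta):\|v_l\|\le1\text{ for all }l\}.$$
Then $K_\beta=\{N_\beta\le1\}$. By rescaling the layers and the AM–GM inequality, the *representation cost* is
$$\inf\{\|\Theta\|^2:\beta(\Theta)=z\}=L\,N_\beta(z)^{2/L}. \tag{3}$$
We say that $\beta$ *induces* $N$ if $N_\beta=N$, or equivalently if $K_\beta$ is the unit ball of $N$. We use three elementary operations.

**Scalar layers.** Multiplying $\beta$ by a new scalar parameter increases the depth by one and preserves $K_\beta$.

**Diagonal layers.** Multiplying $\beta$ entrywise by a new parameter vector also increases the depth by one. By Hölder's inequality and its equality case, it turns $\ell_q$ into $\ell_p$, where $1/p=1/q+1/2$.

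**Direct sums.** Given depth-$L$ networks $\beta_i$, concatenate their parameters layer by layer and add their outputs. Applying AM–GM to the norms of the blocks gives
$$K_{\oplus_i\beta_i}=\Big\{\sum\nolimits_i\lambda_iz_i:\ z_i\in K_{\beta_i},\ \lambda_i\ge0,\ \sum\nolimits_i\lambda_i^{2/L}\le1\Big\}. \tag{4}$$

## 4 Regularizers induced by linear tensor networks

### 4.1 Every semialgebraic norm is induced at depth three

By the Tarski–Seidenberg theorem, $K_\beta$ is always semialgebraic. Our main result says that, for norms, there is no other restriction.

**Theorem 1.** *For a $\kappa$-Lipschitz quasi-norm $N$ on $\mathbb R^d$, the following are equivalent.*

1. *$N$ is induced by some linear tensor network.*
2. *$N$ is semialgebraic.*
3. *$N$ is induced at every depth $L\ge\max\{3,\ 2+2\log_2\kappa\}$.*

*In particular, every semialgebraic norm is induced by a three-layer network.*

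The proof is in Appendices B and C, and corollaries for specific regularizers are in Appendix A. The construction is based on the trilinear form $Q=\operatorname{tr}(X_1X_2X_3)$, where the $X_l$ are symmetric tensors of high even order $k$, flattened into matrices. Up to signs, the top singular vectors of $Q$ are the triples $X_1=X_2=X_3=v^{\otimes k}$. On these triples, a trilinear map can evaluate a polynomial of high degree in $v$.

Near a point $b$ with $N(b)=1$, we perturb the network $bQ$ so that its values on such triples cover a piece of $\{N=1\}$. The difficulty is to keep all other parameters from producing a point outside the ball, because $Q$ decreases only quadratically away from its maximizers. We therefore choose the perturbation so that its first-order error vanishes. Finitely many pieces are then combined by a direct sum.

### 4.2 The exact depth needed for $\ell_p$

For $p<1$ the $\ell_p$ quasi-norm is not Lipschitz. A refinement of the construction still reaches the optimal depth.

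**Theorem 2.** *Let $0<p\le\infty$ and $L\ge2$. Depth-$L$ networks induce $\ell_p$ on $\mathbb R^d$ for every $d$ if and only if either*

- *$L=2$ and $p\in\{1,2,\infty\}$, or*
- *$L\ge3$, $p\ge2/L$, and $p\in\mathbb Q\cup\{\infty\}$.*

We prove Theorem 2 in Appendix D. It shows that diagonal networks attain the smallest exponent available at their depth, and that from depth three on, every larger rational exponent occurs too. The exclusion of $1<p<\infty$, $p\neq2$, at depth two is the known fact about matrices from Section 2.2. We include a short proof for completeness.

### 4.3 An obstruction at every depth

One might now expect every semialgebraic quasi-norm to be induced at some depth. The next result, proved in Appendix E, rules this out.

**Proposition 1.** *Let $\vartheta\in(0,1)$ be rational and $q(z)=z_1^2+z_2^2-z_3^2$. The semialgebraic, locally $\vartheta$-Hölder quasi-norm*
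$$N(z)=\|z\|\Big(1+\big|q(z)/\|z\|^2\big|^{\vartheta}\Big)$$
*on $\mathbb R^3$ is not induced by any linear tensor network.*

## 5 Implicit bias of gradient flow in separable classification

By (3), the networks of Theorem 1 solve (2) whenever their parameters have globally maximal margin. Gradient flow reaches such parameters from a nonempty open set of initializations (Corollary 3), but this set depends on the data. For $\ell_p$ norms, a different construction gives a global guarantee.

Fix a rational $p>1$. Choose an even integer $a\ge4$ such that $m=pa$ is an even integer, an integer $k\ge0$, and $0<c<(2d)^{1-m/2}$. For $\theta=(U,W)\in\mathbb R^{2d}\times\mathbb R$, with $U=(U_{j+},U_{j-})_{j\le d}$, put
$$Z(U)_j=U_{j+}^a-U_{j-}^a,\qquad \rho(U)=\sum\nolimits_{j}(U_{j+}^m+U_{j-}^m),$$
$$F(\theta)=Z(U)\,\big(c\|\theta\|^m-\rho(U)\big)\big(\|\theta\|^m-\rho(U)\big)^k. \tag{5}$$
This is a homogeneous polynomial map of degree $L=a+m(k+1)$. Let $\beta$ be the symmetric depth-$L$ network with $\beta(\theta,\dots,\theta)=F(\theta)$.

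**Theorem 3.** *Initialize every layer of $\beta$ at $\alpha(1,\dots,1,W_0)$, where $\alpha>0$ and $W_0\ge(2d/c)^{1/m}$.*

1. *(convergence) On every separable dataset, $\mathcal L(\Theta(t))\to0$.*
2. *(bias) $\beta(\Theta(t))$ converges in direction to the $\ell_p$ max-margin classifier.*
3. *(cost) If $k$ is sufficiently large, then $\beta$ also induces a constant multiple of $\ell_p$.*

The proof is in Appendix F.

**Remark 1 (Depth).** Parts 1 and 2 hold with $k=0$, so the depth need not depend on $d$. For example, ten layers suffice for $p=3/2$.

**Remark 2 (Assumptions).** The theorem does not assume convergence of the loss, the parameters or the gradients. It does use the fact that all layers start equal, and we make no claim about independently initialized layers.

## 6 Conclusion

The norms induced by linear tensor networks are exactly the semialgebraic ones, and additional depth beyond three only adds nonconvex regularizers. Our general construction relies on compactness and gives no bound on the width. Finding efficient constructions, and extending Theorem 3 to all semialgebraic norms, remain open.

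## A Corollaries of Theorem 1

### A.1 Specific regularizers

**Corollary 1.** *Three-layer networks induce the elastic net $\|z\|_1+\alpha\|z\|_2$ for $\alpha>0$, the group norms $\ell_{p,q}$ for rational $p,q\ge1$, and the Schatten $p$-norms for rational $p\ge1$. The norms induced at depth three are closed under sums, maxima and duality. For $0<\alpha<1$, the penalty $\|z\|_1-\alpha\|z\|_2$ is induced at a depth independent of $d$.*

*Proof.* These functions are semialgebraic, and the three operations preserve this property. The last penalty satisfies (1) with $\kappa=(1+\alpha)/(1-\alpha)$. ∎

**Corollary 2.** *A norm on $\mathbb R^d$ is the spectral norm of a real third-order tensor $\mathsf M(x)$ depending linearly on $x$ if and only if it is semialgebraic.*

*Proof.* The spectral norm of $\mathsf M(x)$ is $\max_{z\in K_\beta}x^Tz$, which is semialgebraic. For the converse, apply Theorem 1 to the dual norm. ∎

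### A.2 Gradient flow

We use the following result here and in Appendix F.

**Fact 1** (Lyu & Li, 2020; Ji & Telgarsky, 2020). *Let the linear coefficients be a homogeneous polynomial map $F(\theta)$ of degree $L$, and suppose gradient flow satisfies $\mathcal L(\theta(t_0))<1$. Then $\mathcal L\to0$, $\|\theta\|\to\infty$, and $\theta/\|\theta\|$ converges to some $\bar\theta$. The limit satisfies*
$$\min\nolimits_iy_ix_i^TF(\bar\theta)\ge\|\theta(t_0)\|^{-L}\log\big(1/\mathcal L(\theta(t_0))\big)>0,$$
*and is a positive multiple of a KKT point of the problem of minimizing $\|\theta\|^2$ subject to $y_ix_i^TF(\theta)\ge1$ for all $i$.*

**Corollary 3.** *Let $\beta$ induce $N$. For every separable dataset, there is a nonempty open set of initializations from which $\beta(\Theta(t))$ converges in direction to a solution of (2).*

*Proof.* The KKT points with a given active set form a semialgebraic set. It has finitely many components, each connected by piecewise $C^1$ paths. Stationarity makes $\|\Theta\|^2$ constant along these paths. Hence the normalized margin $\min_iy_ix_i^T\beta(\Theta)/\|\Theta\|^L$ takes finitely many values at KKT points.

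Let $\gamma^*>0$ be the global maximum of the normalized margin, and choose $\gamma'\in(0,\gamma^*)$ above all smaller KKT values. The open set $\{\log(1/\mathcal L)>\gamma'\|\Theta\|^L\}$ contains all large multiples of a maximizer. By Fact 1, a trajectory starting there has limiting margin $\gamma^*$. Now apply (3). ∎

## B Lemmas for the three-layer construction

### B.1 Local polynomial models

The first lemma is a standard form of uniformization.

**Lemma 1.** *Every compact semialgebraic set is the image of a compact Nash manifold under a Nash map. The components of the manifold may have different dimensions.*

*Proof.* A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_r\ge0\}$ with polynomial $g_i$ (Bochnak et al., 1998, Theorem 2.7.2). Here each is compact, and so is the projection of the compact algebraic set $\{(z,t):g_i(z)=t_i^2\text{ for all }i\}$. By Hironaka (1964), an irreducible real algebraic set receives a proper regular map from a nonsingular one, whose image contains the complement of an algebraic subset of smaller dimension. Apply this to each irreducible component and induct on the dimension. ∎

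The next lemma replaces a Nash map by a polynomial map, together with a nonnegative polynomial that dominates the error.

**Lemma 2.** *Let $\varphi$ be a Nash map on a neighborhood of $0\in\mathbb R^e$. There are an integer $s$ and an even integer $m\ge2$ with the following property. For every $\eta\in(0,1)$, there are a polynomial map $f$ and a polynomial $g$ on $\mathbb R^s$, both homogeneous of degree $m$, such that:*

- *(a) $\|f(v)\|\le\eta$ and $0\le g(v)\le\eta$ for every unit vector $v$;*
- *(b) for every unit $v$, some $u$ satisfies $\|\varphi(0)+f(v)-\varphi(u)\|\le\eta\,g(v)$;*
- *(c) for every $u$ close enough to $0$, some unit $v$ satisfies $g(v)=0$ and $\varphi(0)+f(v)=\varphi(u)$.*

*Proof.* We use the local form of the Artin–Mazur theorem (Bochnak et al., 1998, Theorem 8.4.4). It gives polynomial maps $\pi(u,w)$ and $\Omega(u,w)$, with $\Omega(0,0)=0$ and $J=\partial_w\Omega$ invertible at $(0,0)$, such that $\varphi(u)=\pi(u,\psi(u))$ near $0$. Here $w=\psi(u)$ is the implicit solution of $\Omega=0$ with $\psi(0)=0$.

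We take one Newton step, treating the inverse Jacobian as a free variable. For $\omega=(u,w,B)$, put $A=J(0,0)^{-1}+B$ and define the polynomials
$$G(\omega)=\pi\big(u,\ w-A\,\Omega(u,w)\big),\qquad E(\omega)=\|\Omega(u,w)\|^2+\|I-AJ(u,w)\|^2.$$
Let $\delta=w-\psi(u)$. Near $\omega=0$ we have $\Omega=J\delta+O(\|\delta\|^2)$ and $\|\delta\|=O(\|\Omega\|)$. Therefore
$$w-A\Omega-\psi(u)=(I-AJ)\delta+O(\|\delta\|^2)=O(E).$$
Thus $\|G(\omega)-\varphi(u)\|\le C_0E(\omega)$ near $0$, for some $C_0>0$. Moreover, $E$ vanishes at
$$\omega(u)=\big(u,\ \psi(u),\ J(u,\psi(u))^{-1}-J(0,0)^{-1}\big),$$
which tends to $0$ with $u$.

Let $s-1$ be the dimension of $\omega$ and write $v=(v_0,v')\in\mathbb R^s$. The quadratic map $v\mapsto2\tau v_0v'$ sends the unit sphere onto the ball of radius $\tau$. Set
$$f(v)=G(2\tau v_0v')-\varphi(0),\qquad g(v)=(C_0/\eta)\,E(2\tau v_0v').$$
For $\tau$ small enough, depending on $\eta$, properties (a)–(c) hold. These polynomials are even, with degree at most an even number $m$ independent of $\eta$. Multiplying their homogeneous components by powers of $\|v\|^2$ makes them homogeneous of degree $m$ without changing them on the sphere. ∎

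### B.2 Near-maximizers of the trace form

Fix $s$ and an even $k\ge2$. In the rest of Appendix B, constants in $O(\cdot)$ depend only on $s$ and $k$. Let $\mathcal S^k$ be the space of symmetric order-$k$ tensors on $\mathbb R^s$, viewed also as symmetric $s^{k/2}\times s^{k/2}$ matrices. The form
$$Q(X_1,X_2,X_3)=\operatorname{tr}(X_1X_2X_3)$$
is symmetric in its arguments and satisfies $|Q|\le\prod_l\|X_l\|$. For unit $v$, the matrix $v^{\otimes k}$ is a rank-one orthogonal projector.

**Lemma 3.** *Let $X_1,X_2,X_3\in\mathcal S^k$ have unit norm, with $Q=1-\Delta\ge0$. After possibly negating two of the $X_l$, there is a unit vector $v$ such that $P=v^{\otimes k}$ and $D_l=X_l-P$ satisfy*
$$\|D_l\|^2=O(\Delta),\qquad \langle D_l,P\rangle=O(\Delta),\qquad \langle D_3,w\otimes v^{\otimes(k-1)}\rangle=0\ \text{ for all }w\perp v. \tag{6}$$

*Proof.* We first obtain the first estimate, for which we may assume that $\Delta$ is small. For any ordering $(i,j,l)$ of $(1,2,3)$, we have $\|X_jX_l\|\le1$ and $\langle X_i,X_jX_l\rangle=1-\Delta$. Hence
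$$\|X_i-X_jX_l\|^2\le2\Delta. \tag{7}$$
Also $1-\Delta\le\|X_3X_2\|\le\|X_3\|_{\rm op}$. So there are a unit $a\in(\mathbb R^s)^{\otimes k/2}$ and a sign with $\|X_3\mp a\otimes a\|^2\le2\Delta$.

Next we use the swap identity familiar from product-state testing (Harrow & Montanaro, 2013). Reshape $a$ as an $s\times s^{k/2-1}$ matrix $A$, and let $R=AA^T$, which is positive semidefinite with trace one. Let $\sigma$ exchange the first indices of the two copies of $a$. Then $\langle a\otimes a,\sigma(a\otimes a)\rangle=\operatorname{tr}R^2$. Since $\sigma X_3=X_3$, we get $2-2\operatorname{tr}R^2\le8\Delta$. Thus $R$ has a unit eigenvector $v$ with eigenvalue at least $1-4\Delta$.

Let $\Pi_i$ apply $vv^T$ to the $i$-th index. We have $\|(I-\Pi_1)(a\otimes a)\|^2\le4\Delta$, so $(I-\Pi_1)X_3=O(\sqrt\Delta)$. By symmetry of $X_3$, the same holds for each $\Pi_i$. Hence $X_3$ is within $O(\sqrt\Delta)$ of $\Pi_1\cdots\Pi_kX_3$, which is a multiple of $P$. It follows that $X_3=\pm P+O(\sqrt\Delta)$.

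For $l=1,2$, (7) now shows that $(I-P)X_l$ and $X_l(I-P)$ are $O(\sqrt\Delta)$. So $X_l=PX_lP+O(\sqrt\Delta)=\pm P+O(\sqrt\Delta)$. Since $Q$ is close to $1$, the three signs have product $+1$, and we can make them all positive.

Finally, for any $\Delta$, replace $v$ by a maximizer of $\langle X_3,v^{\otimes k}\rangle$ on the sphere. This does not increase $\|D_3\|$, so it moves $P$ by $O(\sqrt\Delta)$ and preserves the first estimate. First-order optimality gives the third statement of (6). The second follows from $\langle D_l,P\rangle=-\|D_l\|^2/2$. ∎

### B.3 Trilinear forms with prescribed first-order behavior

For a polynomial $h(w)=\sum_{a\le k}\langle h^{(a)},w^{\otimes a}\rangle$, a unit vector $v$, and $X\in\mathcal S^k$, define
$$\Lambda_v(X,h)=\sum\nolimits_a\langle X,\ h^{(a)}\otimes v^{\otimes(k-a)}\rangle .$$
We write $\|h\|$ for the Euclidean norm of the coefficients of a polynomial.

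**Lemma 4.** *Let $h_0(v)$ and $h(v,w)$ be even polynomials of total degree at most $k$. There is a trilinear form $T=T[h_0,h]$ on $\mathcal S^k$ such that $T(v^{\otimes k},v^{\otimes k},v^{\otimes k})=h_0(v)$ for all unit $v$, and such that in the setting of Lemma 3,*
$$T(X_1,X_2,X_3)=h_0(v)+\sum_{l=1}^3\Lambda_v\big(D_l,h(v,\cdot)\big)+O\big((\|h_0\|+\|h\|)\Delta\big).$$

*Proof.* Put $\tilde h(v,w)=h(v,w)-h(v,v)$ and
$$H_0(u_1,u_2,u_3)=h_0(u_3)+\tilde h(u_3,u_1)+\tilde h(u_3,u_2).$$
Taylor's formula in $w$ around $v$, with integral remainder, gives
$$\tilde h(v,w)-H_0(v,v,w)=A(v,w)+\sum\nolimits_{i,j}(w-v)_i(w-v)_jR_{ij}(v,w).$$
Here $A$ is affine in $w$, and the $R_{ij}$ are even polynomials of degree at most $k-2$. Define
$$H=H_0+\sum\nolimits_{i,j}(u_3-u_1)_i(u_3-u_2)_jR_{ij}(u_1,u_3).$$
Then $H$ is even, has degree at most $k$, and satisfies
$$H(w,v,v)=H(v,w,v)=h_0(v)+\tilde h(v,w),\qquad H(v,v,w)=\tilde h(v,w)-A(v,w). \tag{8}$$
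In particular, $H(v,v,v)=h_0(v)$.

Let $H_{abc}$ be the component of $H$ of degrees $a,b,c$ in $u_1,u_2,u_3$. Consider
$$\sum_{a,b,c}H_{abc}\ \langle u_1,u_2\rangle^{\frac{k-a-b+c}2}\langle u_1,u_3\rangle^{\frac{k-a+b-c}2}\langle u_2,u_3\rangle^{\frac{k+a-b-c}2}.$$
The exponents are nonnegative integers, and this polynomial is homogeneous of degree $k$ in each $u_l$. It therefore equals $T(u_1^{\otimes k},u_2^{\otimes k},u_3^{\otimes k})$ for a unique trilinear form $T$. Every step is linear in $(h_0,h)$, so $T$ and $A$ have size $O(M)$, where $M=\|h_0\|+\|h\|$.

For unit $v$, we obtain $T(P,P,P)=h_0(v)$ and
$$T(w^{\otimes k},P,P)=\sum H_{abc}(w,v,v)\langle w,v\rangle^{k-a}=\Lambda_v\big(w^{\otimes k},H(\cdot,v,v)\big).$$
The tensors $w^{\otimes k}$ span $\mathcal S^k$, so this identity extends to any first argument. The other two slots are analogous. Expanding at $(P,P,P)$ gives
$$T(X_1,X_2,X_3)=h_0(v)+\Lambda_v(D_1,H(\cdot,v,v))+\Lambda_v(D_2,H(v,\cdot,v))+\Lambda_v(D_3,H(v,v,\cdot))+O(M\Delta).$$
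By (8), the first two polynomials differ from $h(v,\cdot)$ by constants, and the third differs by an affine function. All these differences have size $O(M)$. By (6), $\Lambda_v(D_l,1)=O(\Delta)$, and $\Lambda_v(D_3,\langle\ell,\cdot\rangle)=\langle\ell,v\rangle\langle D_3,P\rangle=O(\|\ell\|\Delta)$. So the differences contribute $O(M\Delta)$. ∎

For vector-valued $h_0$, we apply Lemma 4 to each coordinate.

## C Proof of Theorem 1

Statement 3 implies statement 1, and statement 1 implies statement 2 by Tarski–Seidenberg. Assume now that $N$ is semialgebraic, and let $S=\{N=1\}$.

### C.1 A network for one piece of the sphere

Let $\varphi$ be a Nash map from a neighborhood of $0\in\mathbb R^e$ into $S$, and let $b=\varphi(0)$. We construct a three-layer network $\beta_\varphi$ and a neighborhood $V$ of $0$ such that
$$\varphi(V)\subset K_{\beta_\varphi}\subset\{N\le1\}. \tag{9}$$
Take $s,m$ from Lemma 2 and set $k=m$. For $\eta\le1/2$ to be chosen, take the corresponding $f,g$ and define
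$$\beta_\varphi=b\,Q+T[f-gb,\ 0].$$
Since $s$ and $k$ are fixed before $\eta$, all constants below are independent of $\eta$. By Lemma 2(a) and homogeneity, the coefficients of $f$ and $g$ are $O(\eta)$. The first inclusion in (9) follows from Lemma 2(c), by taking all three layers equal to $v^{\otimes k}$.

For the second inclusion, it suffices to consider unit $X_1,X_2,X_3$. Since $N$ is even, we may assume $Q=1-\Delta\ge0$. Negating two layers does not change the output, so Lemma 3 applies and provides $v$. Lemma 2(b) then provides $z=\varphi(u)\in S$ with $b+f(v)=z+O(\eta g(v))$ and $\|z-b\|\le2\eta$. Put $\varepsilon=\Delta+g(v)\in[0,3/2]$. Lemma 4 gives
$$\beta_\varphi(X_1,X_2,X_3)=b+f(v)-\varepsilon b+O(\eta\Delta)=(1-\varepsilon)z+O(\eta\varepsilon). \tag{10}$$
By (1), the value of $N$ at this point is at most $|1-\varepsilon|+C\eta\varepsilon$. If $C\eta\le1/4$, this is at most $1$ for every $\varepsilon\in[0,3/2]$. This proves (9).

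### C.2 Combining the pieces

Write $S$ as the image of a compact Nash manifold by Lemma 1, and apply (9) in a chart centered at each point of the manifold. By compactness, finitely many of the sets $\varphi(V)$ cover $S$. Extend each corresponding network to depth $L$ by scalar layers, and let $\beta$ be the direct sum. Then $K_\beta$ contains $S$ and is star-shaped, so it contains $\{N\le1\}$.

Conversely, consider a point $\sum_i\lambda_iz_i$ as in (4). Put $\mu_i=\lambda_i^{2/L}$ and suppose $\mu_1$ is the largest, so that $\mu_i\le1/2$ for $i\ge2$. Repeated use of (1) gives
$$N\Big(\sum_i\lambda_iz_i\Big)\le\lambda_1+\kappa\sum_{i\ge2}\lambda_i\le\mu_1+\kappa\,2^{1-L/2}\sum_{i\ge2}\mu_i\le1,$$
because $L\ge2+2\log_2\kappa$. Hence $K_\beta=\{N\le1\}$. ∎

## D Proof of Theorem 2

### D.1 Necessity

**Rationality.** If $p<\infty$ and $\ell_p$ is induced on $\mathbb R^2$, then $(1+t^p)^{1/p}-1$ is semialgebraic for $t>0$. A nonzero semialgebraic function germ has rational order at $0^+$. Here the order is $p$.

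**The bound $p\ge2/L$.** Suppose $\beta$ induces $\ell_p$ on $\mathbb R^d$, with $p\le2$. For each $j$, choose $v_1^j,\dots,v_L^j$ of norm at most one whose output is the basis vector $e_j$. Let $v_l=\sum_jg_{lj}v_l^j$, with independent standard Gaussians $g_{lj}$. Then
$$\mathbb E\|\beta(v_1,\dots,v_L)\|_p^p\le\prod\nolimits_l\mathbb E\|v_l\|^p\le d^{Lp/2}.$$
Put $c_p=\mathbb E|g_{11}|^p$. For any scalars $a_i$, we have $\mathbb E|\sum_ia_ig_{li}|^p\ge c_p|a_j|^p$. In the $j$-th output coordinate, the coefficient of $g_{1j}\cdots g_{Lj}$ is $1$. Integrating one layer at a time shows that this coordinate has $p$-th absolute moment at least $c_p^L$. Thus $d\,c_p^L\le d^{Lp/2}$, which fails for large $d$ if $p<2/L$.

**Depth two.** We follow the perturbation approach of Chattopadhyay et al. (2020). Suppose a two-layer network induces $\ell_p$ on $\mathbb R^2$, with $1<p<\infty$ and $p\ne2$. Then $\|\mathsf M(x)\|_{\rm op}=\|x\|_q$ for the conjugate exponent $q$. Symmetric dilation gives symmetric matrices $A,B$ with $\lambda_{\max}(A+tB)=(1+t^q)^{1/q}$ for $t\ge0$.

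By Rellich's theorem, the eigenvalues and orthonormal eigenvectors of $A+tB$ can be chosen analytic near $0$. One eigenpair $(\lambda(t),e(t))$ gives the largest eigenvalue for all small $t\ge0$. Analyticity forces $q$ to be an integer, so $q\ge3$. Hence $\lambda=1+O(t^3)$ and $e^TBe=\lambda'=O(t^2)$. It follows that $e^T(I-A)e=O(t^3)$, and since $I-A\succeq0$, also $(I-A)e=O(t^{3/2})$.

The identity $tBe=(\lambda-1)e+(I-A)e$ now gives $Be(0)=0$. So $e(0)$ is an eigenvector of $A+tB$ with eigenvalue $1\ne\lambda(t)$, and is orthogonal to $e(t)$ for small $t>0$. This contradicts continuity.

### D.2 Sufficiency at depth three for $2/3\le p<1$

Let $p$ be rational and $r=3p\ge2$. Let $S_+$ be the nonnegative part of the unit sphere of $\ell_p$. For each $b\in S_+$, we construct a three-layer network $\beta$ such that $K_\beta$ lies in the $\ell_p$ ball and contains a neighborhood of $b$ in $S_+$. This is enough: by compactness and sign changes, finitely many such networks cover the sphere, and their direct sum stays in the ball because
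$$\Big\|\sum\nolimits_i\lambda_iz_i\Big\|_p^p\le\sum\nolimits_i\lambda_i^p\le\sum\nolimits_i\lambda_i^{2/3}\le1 .$$

**The chart.** Let $I$ be the support of $b$ and $J$ its complement. Assume $1\in I$. Choose a positive even integer $\mu$ such that $\mu r$ is an even integer. For small $u=(u_i)_{i\ne1}$, set
$$z_i=b_i+u_i\ \ (i\in I\setminus\{1\}),\qquad t_j=u_j^\mu,\quad z_j=t_j^3\ \ (j\in J),$$
$$z_1=\Big(1-\sum_{i\in I\setminus\{1\}}z_i^p-\sum_{j\in J}t_j^r\Big)^{1/p},\qquad c_j=z_1^{1-p}t_j^{r-1}\ \ (j\in J).$$
The map $u\mapsto z$ sends every small neighborhood of $0$ onto a neighborhood of $b$ in $S_+$. By the choice of $\mu$, the map $\varphi(u)=(z_I,t,c)$ is Nash near $0$, and $\varphi(0)=(b_I,0,0)$.

**The network.** Apply Lemma 2 with $\eta\le1/2$, write $f=(f_I,\hat t,\hat c)$, and take $k=2m$. Let $\Gamma_j:\mathcal S^{2m}\to\mathcal S^m$ be contraction with the symmetric coefficient tensor of $\hat t_j$. Then
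$$\|\Gamma_j\|=O(\eta),\qquad \Gamma_jv^{\otimes k}=\hat t_j(v)v^{\otimes m},\qquad\langle\Gamma_jD,v^{\otimes m}\rangle=\Lambda_v(D,\hat t_j).$$
With $h(v,w)=\sum_j\hat c_j(v)\hat t_j(w)$, define the output coordinates by
$$\beta_j=\operatorname{tr}\big((\Gamma_jX_1)(\Gamma_jX_2)(\Gamma_jX_3)\big)\ \ (j\in J),\qquad \beta_I=b_IQ+T[f_I-gb_I,0]-T[0,h]\,e_1 .$$
By Lemma 2(c), $K_\beta$ contains $z(u)$ for all small $u$.

To show that $K_\beta$ lies in the ball, take unit $X_l$, and choose $\Delta,v,u$ and $\varepsilon=\Delta+g(v)$ as in Appendix C.1. Constants are again independent of $\eta$. Put
$$\Upsilon=\sum_{l=1}^3\sum_{j\in J}t_j^{r-1}\Lambda_v(D_l,\hat t_j)=O(\eta).$$
This first-order term will appear in the two blocks of coordinates with opposite signs.

**Coordinates in $J$.** Write $\Gamma_jX_l=t_jv^{\otimes m}+E_{jl}$, where $E_{jl}=(\hat t_j(v)-t_j)v^{\otimes m}+\Gamma_jD_l$. By Lemma 2(b) and (6),
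$$\|E_{jl}\|^2=O(\eta\varepsilon),\qquad\langle E_{jl},v^{\otimes m}\rangle=\Lambda_v(D_l,\hat t_j)+O(\eta\varepsilon).$$
Since $r\ge2$, the function $\|\cdot\|^r$ is $C^2$. Hence
$$\|\Gamma_jX_l\|^r=t_j^r+r\,t_j^{r-1}\Lambda_v(D_l,\hat t_j)+O(\eta\varepsilon).$$
By AM–GM, $|\beta_j|^p\le\prod_l\|\Gamma_jX_l\|^p\le\frac13\sum_l\|\Gamma_jX_l\|^r$. Therefore
$$\|\beta_J\|_p^p\le\|z_J\|_p^p+p\Upsilon+O(\eta\varepsilon). \tag{11}$$

**Coordinates in $I$.** Lemma 4 and $\hat c_j(v)=c_j+O(\eta g(v))$ give $T[0,h]=z_1^{1-p}\Upsilon+O(\eta\varepsilon)$. As in (10),
$$\beta_I=(1-\varepsilon)z_I-z_1^{1-p}\Upsilon e_1+O(\eta\varepsilon).$$
If $\varepsilon\in[1/2,3/2]$, then $\|\beta\|_p^p\le2^{-p}+O(\eta^p)$, which is at most $1$ for small $\eta$. If $\varepsilon\le1/2$, write
$$\beta_I=(1-\varepsilon)\big[z_I-z_1^{1-p}\Upsilon e_1+O(\eta\varepsilon)\big].$$
For small $\eta$, the entries of $z_I$ and of the bracket are positive and bounded away from zero. Concavity of $x\mapsto x^p$, together with $\|z_I\|_p^p=1+O(\eta)$, gives
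$$\|\beta_I\|_p^p\le(1-p\varepsilon)\big[\|z_I\|_p^p-p\Upsilon+O(\eta\varepsilon)\big]=\|z_I\|_p^p-p\Upsilon-p\varepsilon+O(\eta\varepsilon).$$
Adding (11) yields $\|\beta\|_p^p\le1-p\varepsilon+O(\eta\varepsilon)$. This is at most $1$ for small $\eta$.

### D.3 Sufficiency in the remaining cases

At depth two, the diagonal network induces $\ell_1$, and a scalar times a vector induces $\ell_2$. By (4), the direct sum of the networks $(s,t)\mapsto st\,\sigma$ over $\sigma\in\{\pm1\}^d$ induces $\ell_\infty$.

At depth three, Theorem 1 covers $p\ge1$ and Appendix D.2 covers the rest. For $L\ge4$ we induct on $L$. If $p\ge2/(L-1)$, add a scalar layer. Otherwise, $1/q=1/p-1/2$ defines a rational $q\ge2/(L-1)$, and we add a diagonal layer to a network inducing $\ell_q$. ∎

## E Proof of Proposition 1

Suppose $\beta$ induces $N$. Let $\Sigma$ be the product of the unit spheres of the layers, and let $\mathcal C=\{z:\|z\|=1,\ q(z)=0\}$. Since $N=1$ on $\mathcal C$, we have $\mathcal C\subset\beta(\Sigma)$.

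Take $\Theta\in\Sigma$ with $z=\beta(\Theta)\in\mathcal C$. Let $w$ be the output obtained by replacing one layer $v_l$ with a unit vector orthogonal to it. By multilinearity,
$$\|z+tw\|\le N(z+tw)\le\sqrt{1+t^2}\quad\text{for all }t\in\mathbb R .$$
This forces $w\perp z$, and hence $1\le\|z+tw\|\le\sqrt{1+t^2}$. The definition of $N$ then gives $|q(z+tw)|^\vartheta=O(t^2)$ as $t\to0$. So the quadratic polynomial $q(z+tw)$ is $o(t^2)$, and must vanish identically. Since $q$ vanishes on no two-dimensional subspace, $w=0$.

Thus the differential of $\beta|_\Sigma$ vanishes at every point of the semialgebraic set $\Sigma\cap\beta^{-1}(\mathcal C)$. This set has finitely many components, each connected by piecewise $C^1$ paths, so its image is finite. But its image is $\mathcal C$, a union of two circles. ∎

## F Proof of Theorem 3

### F.1 The dynamics in polar coordinates

By symmetry and uniqueness of solutions, all layers remain equal to a common vector $\theta(t)$. After rescaling time by the factor $L$,
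$$\dot\theta=DF(\theta)^T\xi,\qquad \xi=\sum\nolimits_iy_ix_i\,e^{-y_ix_i^TF(\theta)}.$$
This is gradient flow for the model $F$. Since $F(\theta(0))=0$, the initial loss is $n$, and $\int\|\dot\theta\|^2dt\le n$. Hence the flow exists for all time, and $r=\|\theta\|$ satisfies $r^2\le C(1+t)$. In this appendix, positive constants may depend on the network, the data and the initialization.

Write $(u,w)=\theta/r$ and $\chi(\rho)=(c-\rho)(1-\rho)^k$. We abbreviate $\rho=\rho(u)$, $\chi=\chi(\rho)$ and $\zeta=\xi^TZ(u)$. Then $F(\theta)=r^L\chi\,Z(u)$.

Separability gives $\xi(0)\ne0$, and $DF(\theta(0))$ is surjective. So the loss is strictly below $n$ for $t>0$. Consequently $F\ne0$ for $t>0$, and $\|F\|\ge c_1$ for $t\ge1$. We have $\rho<c$ initially, and $\rho=c$ would give $F=0$. Thus $\rho<c$ and $\chi>0$ at all times. Since
$$\|u\|^m\le(2d)^{m/2-1}\rho\le(2d)^{m/2-1}c<1, \tag{12}$$
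the coordinate $w$ stays above a positive constant. Also, $F$ is even in each $U_{j\sigma}$, so the hyperplanes $U_{j\sigma}=0$ are invariant and every $u_{j\sigma}$ stays positive.

Holding $\xi$ fixed, let $f(u)=\zeta\chi$. Then $u^T\nabla f=\zeta(a\chi+m\rho\chi')$. With $G=Lf-u^T\nabla f$, the flow reads
$$\dot U=r^{L-1}(\nabla f+Gu),\qquad\dot W=r^{L-1}Gw.$$
It follows that
$$\dot r=Lr^{L-1}\zeta\chi,\qquad\dot w=-r^{L-2}w\,\zeta(a\chi+m\rho\chi'),\qquad\frac{d}{dt}\frac uw=\frac{r^{L-2}}{w}\nabla f. \tag{13}$$
We adapt the potential used for diagonal networks (Woodworth et al., 2020) to the ratios $u/w$. Let
$$\Psi_{j\sigma}=\frac{(u_{j\sigma}/w)^{2-a}}{a(a-2)}>0 .$$
Since $\partial_{j\sigma}f=\sigma a\xi_j\chi u_{j\sigma}^{a-1}+m\zeta\chi'u_{j\sigma}^{m-1}$, equation (13) gives
$$\dot\Psi_{j\sigma}=-r^{L-2}w^{a-2}\big(\sigma\xi_j\chi+p\,\zeta\chi'u_{j\sigma}^{m-a}\big). \tag{14}$$

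### F.2 Convergence of loss to zero

Suppose the loss stays above some $\ell>0$. Choose $z^*$ with $y_ix_i^Tz^*\ge1$ for all $i$, so that $\xi^Tz^*\ge\ell$. Let
$$\Phi=\sum\nolimits_{j,\sigma}\max\{\sigma z_j^*,0\}\,\Psi_{j\sigma}\ge0.$$
For $t\ge1$, the bound $\|F\|\ge c_1$ keeps $r^L\chi$ away from zero. Hence (14) gives
$$\dot\Phi\le-c_2r^{-2}+Cr^{L-2}|\zeta| .$$
The functions $\chi$ and $a\chi+m\rho\chi'$ have no common zero on $[0,c]$. So (13) implies
$$\|\dot\theta\|^2\ge\dot r^2+r^2\dot w^2\ge c_3\,r^{2L-2}\zeta^2 .$$
Put $\mathcal I(t)=\int_1^tr^{-2}$. By Cauchy–Schwarz,
$$\int_1^tr^{L-2}|\zeta|\le C\int_1^t\frac{\|\dot\theta\|}{r}\le C\sqrt{n\,\mathcal I(t)}.$$
Thus $\Phi(t)\le\Phi(1)-c_2\mathcal I(t)+C\sqrt{\mathcal I(t)}$. But $\mathcal I(t)\to\infty$, because $r^2\le C(1+t)$. This contradicts $\Phi\ge0$, and proves part 1.

### F.3 Characterizing the limit direction

By Fact 1, $r\to\infty$ and $(u,w)\to(\bar u,\bar w)$, where $F(\bar u,\bar w)$ strictly separates the data. Hence $\bar\rho=\rho(\bar u)$ lies in $(0,c)$, and $F(\theta)$ converges in direction to $\bar z=Z(\bar u)$. The margin $\gamma=\min_iy_ix_i^T\bar z$ is positive.

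For large $t$ we have $\zeta\ge\gamma\mathcal L/2>0$, so $\tau=\log r$ can serve as time. By (13),
$$\frac{d\log w}{d\tau}=-\frac1L\Big(a+m\rho\frac{\chi'}{\chi}\Big).$$
Both $\log w$ and the right side converge as $\tau\to\infty$, so the right side tends to zero. That is, $p\chi'/\chi\to-1/\bar\rho$.

Write $\xi/\zeta=\sum_i\lambda_iy_ix_i$, where $\lambda_i=e^{-y_ix_i^TF}/\zeta$. For large $t$,
$$0\le\lambda_i\le(2/\gamma)\,e^{-y_ix_i^TF}/\mathcal L.$$
So the $\lambda_i$ are bounded, and $\lambda_i\to0$ whenever $y_ix_i^T\bar z>\gamma$. Equation (14) becomes
$$\frac{d\Psi_{j\sigma}}{d\tau}=-\frac{\bar w^{a-2}}L\Big(\sigma\frac{\xi_j}\zeta-\frac{\bar u_{j\sigma}^{m-a}}{\bar\rho}\Big)+o(1). \tag{15}$$

As in analyses of mirror flow (Pesme et al., 2024), we average the dual variables. Let $\bar\lambda\ge0$ be a subsequential limit of the averages of $\lambda$ over $[\tau_0,\tau]$ as $\tau\to\infty$, and put $\bar\xi=\sum_i\bar\lambda_iy_ix_i$. Since $(\xi/\zeta)^TZ(u)=1$, and $\bar\lambda$ is supported on points of margin $\gamma$,
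$$1=\bar\xi^T\bar z=\gamma\sum\nolimits_i\bar\lambda_i .$$
Averaging (15) and using $\Psi_{j\sigma}>0$ gives $\sigma\bar\xi_j\le\bar u_{j\sigma}^{m-a}/\bar\rho$ for both signs $\sigma$. For $q=p/(p-1)$ we have $(m-a)q=m$, so
$$\|\bar\xi\|_q\le\bar\rho^{\,1/q-1}=\bar\rho^{-1/p}\le1/\|\bar z\|_p .$$
The last step uses $\|Z(u)\|_p^p\le\rho(u)$, which holds because $a$ is even. Hence, for every $z$,
$$\min_iy_ix_i^Tz\le\frac{\bar\xi^Tz}{\sum_i\bar\lambda_i}\le\frac{\gamma}{\|\bar z\|_p}\,\|z\|_p .$$
So $\bar z/\gamma$ solves (2) for $N=\ell_p$. The solution is unique by strict convexity, which proves part 2.

### F.4 The representation cost

On the unit sphere, $\rho\in[0,1]$ and $\|F\|_p\le\rho^{1/p}|\chi(\rho)|$. This bound is at most $(1-c)^k$ on $[c,1]$, and equals $(c/2)^{1+1/p}(1-c/2)^k$ at $c/2$. So for large $k$, its maximum $M$ over $[0,1]$ is attained at some $\rho_0\in(0,c)$.

By the theorem of Banach (1938), a symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal. Applying this to $x^T\beta$ for all $\|x\|_q\le1$ shows that $K_\beta$ lies in the $\ell_p$ ball of radius $M$.

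Conversely, let $\|z\|_p^p=\rho_0$ and set $u_{j\sigma}=\max\{\sigma z_j,0\}^{1/a}$. Then $Z(u)=z$ and $\rho(u)=\rho_0$. By (12), $u$ extends to a unit vector $(u,w)$, at which $F=\chi(\rho_0)z$. These points fill the $\ell_p$ sphere of radius $M$. Therefore $N_\beta=\|\cdot\|_p/M$, which proves part 3. ∎
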